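# A large-update interior-point algorithm for linear optimization with one factorization and O(√n) solves per update

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Zhang (2015) proved that a large-update primal–dual method based on a trigonometric kernel function needs $O(n^{2/3}\log(n/\varepsilon))$ iterations, each with a new Newton matrix. We keep their centered starting point and their proximity test, with a threshold of order $n$, and change the search direction. The resulting deterministic method needs $O(\log(n/\varepsilon))$ iterations in the worst case. Each uses one factorization, $O(\sqrt n)$ solves with it, and $O(n^{3/2}\log n)$ further operations. If the projection matrix is formed explicitly, the direction can instead be computed deterministically in $O(n^2\log n)$ operations. This derandomizes and sharpens a recent result of Jiang, Kyng and Zöcklein. A randomized version for $m$ constraints needs $O(nm^{\omega-1}+nm\log^6 n)$ expected operations per iteration, where $\omega>2$ is any attainable exponent of matrix multiplication. All bounds refer to exact real arithmetic.

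**Keywords:** Linear optimization; Kernel function; Interior-point algorithm; Large-update; Polynomial complexity

## 1. Introduction

Since the work of Karmarkar [11], interior-point methods (IPMs) for linear optimization (LO) have mostly been compared by their number of iterations. This count matters because each iteration has a new Newton matrix, and factoring that matrix usually costs much more than solving a system with the factors. For $n$ variables and accuracy $\varepsilon$, small-update methods take $O(\sqrt n\log(n/\varepsilon))$ iterations. Classical large-update methods take $O(n\log(n/\varepsilon))$.

Peng et al. [15] reduced the large-update bound to $O(\sqrt n\log n\log(n/\varepsilon))$ with self-regular kernel functions. For trigonometric kernels, El Ghami et al. [9] obtained $O(n^{3/4}\log(n/\varepsilon))$, and Peyghami et al. [16] and Li and Zhang [12] obtained $O(n^{2/3}\log(n/\varepsilon))$. Ai and Zhang [2] reached $O(\sqrt n\log(n/\varepsilon))$ in a wide neighborhood. In all these methods the matrix changes at every iteration.

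Another line of work lowers the total arithmetic cost. In this paragraph we omit factors $n^{o(1)}$ and logarithms of the accuracy. Cohen et al. [7] obtained $n^\omega+n^{5/2-\alpha^*/2}+n^{13/6}$, where $\omega$ and $\alpha^*$ are the exponent and dual exponent of matrix multiplication. Van den Brand [4] obtained the same bound deterministically. For $m$ constraints, a randomized method with cost $nm+m^{5/2}$ is given in [5]. Very recently, Jiang, Kyng and Zöcklein [10] reached expected cost $n^\omega$ with a randomized large-update method. It has $O(\log(n/\varepsilon))$ iterations. Each forms an $n\times n$ projection matrix and then recenters in $O(n^2\log^4n)$ expected operations.

Building on [10], we replace the inner loop of [12] by a single damped Newton step with a suitably computed right-hand side. Assume the start $x=s=e$, a fixed update parameter, a proximity threshold of order $n$, and exact arithmetic. Then there are $O(\log(n/\varepsilon))$ iterations, and each can be carried out in any of three ways:

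1. deterministically, with one factorization, $O(\sqrt n)$ solves and $O(n^{3/2}\log n)$ other operations;
2. deterministically, with one explicit projection matrix and $O(n^2\log n)$ other operations;
3. with $O(nm^{\omega-1}+nm\log^6n)$ expected operations.

The first version solves fewer Newton systems than [12,15], and as many as [2], up to a constant. It needs fewer factorizations than [2] by a factor $\sqrt n$, and unlike [10] it never forms the projection matrix. The second version removes the randomization and three logarithmic factors from the recentering in [10]. With larger updates it gives a deterministic total cost of $O(n^\omega\log(n/\varepsilon)/\log n)$ for every attainable $\omega>2$. This eliminates the two additional terms in [4], which matter only if $\omega$ is small enough. For $\omega=3$, a saving of $\log n$ was already obtained by Anstreicher [3]. The third version is polynomially faster than the bounds of both [5] and [10] when $n=m^a$ with $1<a<7/2-\omega$.

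Three ideas come from [10]: keeping one projection for a whole update, using the Chen–Harker–Kanzow–Smale parametrization of the centering equation, and exploiting an $\ell_1$ bound through coordinate mirror steps of unequal frequencies. Mirror maps of logarithmic degree and averaging are classical [13,14]. The sketching in the third version follows [6,8].

The new point is that we do not converge to the next center. We only require a time average to land in a wide neighborhood. A coordinate of size $|z_i|$ can then be updated at a rate of order $(1+|z_i|)\log n$, instead of the rate $(1+|z_i|)^2$ in [10]. So $O(n\log n)$ coordinate updates suffice instead of about $n^2$. A second, quadratic kernel ensures that only $O(\sqrt n)$ coordinates ever need individual treatment.

Section 2 fixes the notation, and Section 3 states the algorithm. Section 4 introduces the auxiliary kernel functions that generate the direction. Section 5 proves the complexity bounds.

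## 2. Preliminaries

We consider the pair

$$(P)\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\quad\max\{b^Ty: A^Ty+s=c,\ s\ge0\},$$

where $A\in\mathbb R^{m\times n}$ has rank $m$ and $n\ge2$. Products, quotients and square roots of vectors are componentwise, and $e$ is the all-one vector. As in [12], we assume that $x=s=e$ is feasible for some $y$. This can be arranged by a self-dual embedding [17].

An *operation* is an arithmetic operation, a comparison or a square root of real numbers. From now on, $\omega\in(2,3]$ is any fixed number such that $k\times k$ matrices can be multiplied in $O(k^\omega)$ operations. Positive definite matrices can then be inverted within the same bound by block elimination.

For $\mu>0$, put $v=\sqrt{xs/\mu}$. The proximity measure of [12] is $\Psi(v)=\sum_i\psi(v_i)$, where

$$\psi(t)=\frac{(t-1)^2}{2t}+\frac{(t-1)^2}{2}+\frac18\tan^2h(t),\qquad h(t)=\frac{\pi(1-t)}{4t+2}.$$

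The algorithm of [12] multiplies $\mu$ by $1-\theta$ and then takes Newton steps until $\Psi(v)\le\tau$. We take $\tau=\gamma n$ with $0<\gamma\le1$, which also covers all larger thresholds. Let $\mathcal N(\mu)$ be the set of feasible $(x,y,s)$ with

$$x,s>0,\qquad xs\ge\mu e,\qquad x^Ts\le(1+\gamma)n\mu .$$

**Lemma 2.1.** *Every point of $\mathcal N(\mu)$ satisfies $\Psi(v)\le\gamma n$.*

**Proof.** For $t\ge1$ we have $|h(t)|<\pi/4$, so $\tan^2h(t)\le4|h(t)|/\pi\le t-1$. Hence $\psi(t)\le(t-1)^2+(t-1)/8\le t^2-1$. Since $v\ge e$, we get $\Psi(v)\le x^Ts/\mu-n\le\gamma n$. □

Fix $(x,y,s)\in\mathcal N(\mu)$ and define

$$w=xs/\mu,\qquad\langle p,p'\rangle=\sum_iw_ip_ip_i',\qquad\|p\|_w^2=\langle p,p\rangle .$$

Then $w\ge e$, $e^Tw\le2n$ and $\|p\|_2\le\|p\|_w$. For $g\in\mathbb R^n$, consider the Newton system

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad\Delta x/x+\Delta s/s=g.\tag{1}$$

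The direction of [12] corresponds to $g=-\nabla\Psi(v)/v$. Let $X=\operatorname{diag}(x)$, $S=\operatorname{diag}(s)$ and $M=AXS^{-1}A^T$. A *solve* means solving (1) for one vector $g$ after $M$ has been factored. One solve yields

$$Hg:=\Delta x/x-\Delta s/s,\qquad H=I-2UV,\quad U=S^{-1}A^T,\quad V=M^{-1}AX.\tag{2}$$

The subspaces $X^{-1}\ker A$ and $S^{-1}\operatorname{range}A^T$ are orthogonal complements for $\langle\cdot,\cdot\rangle$, and $H$ is the reflection in the first of them. Therefore

$$\|Hg\|_w=\|g\|_w,\qquad w_iH_{ij}=w_jH_{ji}.\tag{3}$$

## 3. A generic primal–dual interior-point algorithm

Let $0<\theta<1$, and assume that $\gamma(1-\theta)\ge n^{-2}$. Set

$$\beta=\frac{\gamma(1-\theta)}4,\qquad\alpha=1-\beta,\qquad\kappa=\frac{1-\theta}{\alpha^2},\qquad T=\frac5\beta .$$

Thus $\alpha\ge3/4$, $\kappa<2$ and $T\ge20$. For $z\in\mathbb R^n$, define

$$\sigma(z)=\sqrt{z^2+4\kappa e/w},\qquad g(z)=\sigma(z)-2e,\qquad f(z)=\tfrac12\,(Hg(z)-z).\tag{4}$$

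The algorithm is given in Fig. 1. The piecewise constant function $z(t)$ that it uses is described in Section 4.

```
Algorithm 1
Input: parameters θ and γ; an accuracy ε, 0 < ε ≤ 1;
begin
   x := e;  s := e;  μ := 1;
   while nμ > ε do
   begin
      factor M at the current point;
      compute an admissible run z(t), 0 ≤ t ≤ T;
      solve (1) with right-hand side (1/T) ∫ g(z(t)) dt;
      (x, y, s) := (x, y, s) + α(Δx, Δy, Δs);
      μ := (1 − θ)μ;
   end
end
```

**Fig. 1.** Primal–dual algorithm with one Newton step per update.

**Remark 1.** If $\theta$ and $\gamma$ are constants, this is a large-update method, and $T$ and the step size $\alpha$ are constants too. We allow $\theta$ to approach $1$ only to obtain Corollary 5.6.

**Remark 2.** The point $(x,y,s)$ does not move during a run, so $w$, $M$ and $H$ stay fixed. The time $t$ is only a bookkeeping device. A run consists of finitely many events, which we compute exactly.

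## 4. The auxiliary kernel functions and their properties

Let $q$ be the least odd integer with $2^q\ge4nT$, so $q=O(\log n)$. We use two convex, nonnegative functions on $\mathbb R$:

$$\phi(u)=\frac{u^{q+1}}{q+1},\qquad\phi_0(u)=\frac{\sqrt n}{2}\,u^2 .$$

They are applied to the accumulated residual $\int f$, rather than to $v$.

A *run* maintains vectors $u(t),z(t)\in\mathbb R^n$ and a set $J$ of *active* indices. It starts from $u(0)=z(0)=0$ and any initial set $J$. Between events, $z$ is constant and $\dot u=f(z)$. There are finitely many events, of two kinds.

- A *refresh* of $i$ sets $z_i:=\phi'(u_i)$ if $i\in J$, and $z_i:=\phi_0'(u_i)$ otherwise.
- An *activation* of $i\notin J$ is allowed only if $|u_i|\ge1$. It adds $i$ to $J$ and sets $u_i:=z_i:=0$.

A *holding interval* of $i$ starts at time $0$ or at an event of $i$. It ends at the next event of $i$ or at the end of the run. A run is *admissible* if the following hold at every time $t$ of every holding interval, where $t_0$ is the start of the interval:

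- **(A1)** if $i\in J$, then $t-t_0\le1/\big(3q(1+|z_i|)\big)$;
- **(A2)** if $i\in J$, then $|u_i(t)-u_i(t_0)|\le1/q$;
- **(A3)** if $i\notin J$, then $t-t_0\le1/\sqrt n$ and $|u_i(t)|\le3/2$.

A refresh is *forced* if it occurs when (A1) or (A2) holds with equality. Along a run we write $\sigma,g,f$ for the functions (4) evaluated at $z(t)$.

**Lemma 4.1.** *Let $E=\kappa n+e^Tw$. Then $E\le4n$, and for every $z$,*

$$\langle z,f(z)\rangle+\|f(z)\|_w^2+\langle e,\sigma(z)\rangle=E.\tag{5}$$

**Proof.** The bound follows from $\kappa<2$ and $e^Tw\le2n$. By (3) and (4),

$$\|z+2f\|_w^2=\|\sigma-2e\|_w^2=\|z\|_w^2+4\kappa n-4\langle e,\sigma\rangle+4e^Tw .$$

Expanding the left side gives (5). □

**Lemma 4.2.** *Let $[t_0,t_1]$ be a holding interval of $i$ in an admissible run. Put $\chi=\phi$ if $i$ is active on it, and $\chi=\phi_0$ otherwise. Then, with $u_i(t_1)$ taken before the event at $t_1$,*

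$$\chi(u_i(t_1))-\chi(u_i(t_0))\le\int_{t_0}^{t_1}\Big(z_if_i+\frac12f_i^2\Big)dt .$$

**Proof.** Let $\delta=u_i(t_1)-u_i(t_0)=\int f_i$. On the interval, $z_i=\chi'(u_i(t_0))$. By Taylor's theorem, the left side equals $\int z_if_i+\frac12\chi''(\eta)\delta^2$ for some $\eta$ between $u_i(t_0)$ and $u_i(t_1)$. The Cauchy–Schwarz inequality gives $\delta^2\le(t_1-t_0)\int f_i^2$. It therefore suffices to show that $\chi''(\eta)(t_1-t_0)\le1$.

For $\chi=\phi_0$ this follows from (A3). For $\chi=\phi$, put $K=\max\{1,|u_i(t_0)|\}$. By (A2),

$$\phi''(\eta)\le q(K+1/q)^{q-1}\le qK^q(1+1/q)^q\le3q(1+|z_i|),$$

and (A1) completes the proof. □

It is convenient to divide a run into *rounds of size $\rho$*. A round is complete when the integral of $n+\|f\|_w^2$ over it reaches $\rho$. The last round may be incomplete. Since $n+\|f\|_w^2\ge2\sqrt n\,\|f\|_2$, every round satisfies

$$\text{duration}\le\frac\rho n,\qquad\int\|f\|_2\,dt\le\frac{\rho}{2\sqrt n}.\tag{6}$$

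**Lemma 4.3.** *An admissible run on $[0,t]$, with $t\le T$, has the following properties.*

(i) *It has at most $8\sqrt n\,T$ activations.*

(ii) *It has at most $9nT/\rho$ complete rounds of size $\rho$.*

(iii) *It has at most $18qnT$ forced refreshes.*

(iv) $\int_0^t\langle e,\sigma\rangle\le Et$ *and* $\big\|\int_0^tf\big\|_\infty\le5$.

**Proof.** Multiply the inequality of Lemma 4.2 by $w_i$, and sum over all indices and holding intervals. The left sides telescope, except that each activation leaves a term $w_i\phi_0(u_i)\ge\sqrt n/2$. Let $k$ be the number of activations. Using (5), $w\ge e$ and $\phi,\phi_0\ge0$, we obtain

$$\sum_{i\in J}\phi(u_i(t))+\frac{\sqrt n}2\,k+\frac12\int_0^t\|f\|_w^2+\int_0^t\langle e,\sigma\rangle\le Et\le4nT.\tag{7}$$

All four terms are nonnegative. This proves (i) and the first part of (iv). Since $\sigma\ge|z|$, it also gives

$$\int_0^t\|f\|_w^2\le8nT,\qquad\int_0^t\|z\|_1\le4nT .$$

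The first of these bounds proves (ii).

If a holding interval of $i$ ends with equality in (A1), then $\int(1+|z_i|)=1/(3q)$ over it. There are at most $3q\cdot5nT$ such intervals. If it ends with equality in (A2), then its length is at most $1/(3q)$, so $\int f_i^2\ge3/q$ over it by Cauchy–Schwarz. There are at most $8qnT/3$ such intervals. This proves (iii).

For $i\in J$, (7) gives $|u_i(t)|^{q+1}\le(q+1)2^q\le3^{q+1}$. For $i\notin J$ we have $|u_i(t)|\le3/2$. Finally, $\int_0^tf_i$ differs from $u_i(t)$ only by the value erased at the activation of $i$, if there was one. By (A3), that value has modulus at most $3/2$. Hence $|\int_0^tf_i|\le9/2$. □

## 5. Analysis of the algorithm

### 5.1. One step restores proximity

**Lemma 5.1.** *Let $(x,y,s)\in\mathcal N(\mu)$. For any admissible run on $[0,T]$, the point $(x_+,y_+,s_+)$ produced by one iteration of Algorithm 1 lies in $\mathcal N((1-\theta)\mu)$.*

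**Proof.** A bar denotes the average over $[0,T]$. By Lemma 4.3(iv), $\|\bar f\|_\infty\le\beta$ and $\langle e,\bar\sigma\rangle\le E$.

Put $\xi=(\sigma+z)/2$ and $\zeta=(\sigma-z)/2$. These vectors are positive and satisfy $\xi\zeta=\kappa e/w$. By Cauchy–Schwarz, $\bar\xi\,\bar\zeta\ge\kappa e/w$. From (1), (2) and (4),

$$\Delta x/x=\tfrac12(\bar g+H\bar g)=\bar\xi-e+\bar f,\qquad\Delta s/s=\tfrac12(\bar g-H\bar g)=\bar\zeta-e-\bar f .$$

Since $1-\alpha=\beta$, it follows that

$$x_+/x=\alpha\bar\xi+\beta e+\alpha\bar f\ge\alpha\bar\xi>0,\qquad s_+/s=\alpha\bar\zeta+\beta e-\alpha\bar f\ge\alpha\bar\zeta>0 .$$

So the new point is strictly feasible, and $x_+s_+\ge\alpha^2\kappa\mu e=(1-\theta)\mu e$.

Next, $\Delta x^T\Delta s=0$ gives

$$\frac{x_+^Ts_+}{\mu}=e^Tw+\alpha\langle e,\bar g\rangle\le e^Tw+\alpha(E-2e^Tw)=\beta\,e^Tw+\frac{(1-\theta)n}{\alpha}.$$

Here $\beta\,e^Tw\le\gamma(1-\theta)n/2$ and $1/\alpha=1+\beta/\alpha\le1+\gamma/3$. The right side is therefore at most $(1+\gamma)(1-\theta)n$. □

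### 5.2. Computing a run

**Lemma 5.2.** *Given a factorization of $M$, an admissible run and its Newton direction can be computed deterministically with at most $36\sqrt n\,T$ solves, $O(T^2n^{3/2}\log n)$ other operations, and $O(T^2n)$ additional storage.*

**Proof.** Start with $J=\emptyset$ and use rounds of size $\sqrt n$. Refresh an active index whenever (A1) or (A2) becomes tight. At the end of each round, activate every $i\notin J$ with $|u_i|\ge1$, and refresh the other inactive indices.

By (6), a round lasts at most $1/\sqrt n$ and changes each $u_i$ by at most $1/2$. Thus (A3) holds, and the run is admissible as far as it has been constructed. Lemma 4.3 bounds the number of events in every initial part, so the run reaches time $T$. It has at most $1+9\sqrt n\,T$ rounds, and $|J|\le8\sqrt n\,T$ throughout.

We store the principal submatrix $H_{JJ}$. When an index is activated, one solve gives its column, and (3) gives its row.

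At the start of a round, compute $Hg$ and $Hz$ with two solves. During the round, the inactive entries of $z$ and $g$ are constant. We maintain only:

- the entries in $J$ of $u$, $Hg$ and $Hz$;
- the integrals of $g_J$, $z_J$ and $n+\|f\|_w^2$ over the round;
- the scalar $4\|f\|_w^2=\|g\|_w^2+\|z\|_w^2-2\langle z,Hg\rangle$.

Suppose a refresh of $i\in J$ changes $z_i$ by $\delta$ and $g_i$ by $\delta'$. The two squared norms change in one term each. By (3), $\langle z,Hg\rangle$ changes by

$$w_i\big(\delta\,(Hg)_i+\delta'(Hz)_i+\delta\delta'H_{ii}\big),$$

where the old vectors are used. The vectors $(Hg)_J$ and $(Hz)_J$ change by multiples of one column of $H_{JJ}$.

Between events, all maintained quantities are affine in $t$. The next forced refresh or round end is therefore found by a ratio test over $J$. Including the evaluation of $u_i^q$ by repeated squaring, each forced refresh costs $O(|J|+\log q)=O(\sqrt n\,T)$ operations.

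At the end of the round, one more solve gives $\int f=\frac12(H\int g-\int z)$, and hence all entries of $u$. We also add $\int g$ to a running total, from which $\bar g$ is obtained.

Including the final solve for $\bar g$, the number of solves is at most

$$3(1+9\sqrt n\,T)+8\sqrt n\,T+1\le36\sqrt n\,T .$$

Each round and each activation needs $O(n)$ further operations. By Lemma 4.3(iii), the forced refreshes cost $O(qnT\cdot\sqrt n\,T)$ in total. The storage is $O(n+|J|^2)$. □

**Lemma 5.3.** *Given the matrix $H$, an admissible run and its average $\bar g$ can be computed deterministically in $O(Tn^2\log n)$ operations.*

**Proof.** Start with $J=\{1,\dots,n\}$, and refresh an index exactly when (A1) or (A2) becomes tight. The run is admissible, and by Lemma 4.3(iii) it has at most $18qnT$ events. Maintain $u$, $f$ and $\int g$ in full. Finding the next event and advancing to it take $O(n)$ operations. A refresh changes one entry of $z$ and of $g$, so $f$ is updated from one column of $H$ in $O(n)$ operations. □

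The third implementation uses the following estimate of Achlioptas [1]. Let $G$ be an $\ell\times n$ matrix whose entries are independent and uniform on $\{\pm\ell^{-1/2}\}$. Then, for each fixed $d\in\mathbb R^n$,

$$\tfrac12\|d\|_2^2\le\|Gd\|_2^2\le\tfrac32\|d\|_2^2\quad\text{with probability at least }1-2\exp(-\ell/24).\tag{8}$$

**Lemma 5.4.** *Let $\theta$ and $\gamma$ be fixed, and let $U,V$ in (2) be given. There is a randomized procedure that uses $O(nm\log^6n)$ operations and, with probability at least $1/2$, returns the average $\bar g$ of an admissible run.*

**Proof.** *The run.* We first define a run that involves no randomness. Start with $J=\{1,\dots,n\}$ and use rounds of size $\sqrt n/(2q)$. By (6), $u$ travels a Euclidean distance of at most $1/(4q)$ in each round. Put

$$R=\lfloor18q\sqrt n\,T\rfloor+1,\qquad L=1+\lfloor\log_2R\rfloor,\qquad\eta=\frac1{4qL}.$$

Let $u^{(r)}$ be the value of $u$ after round $r$, with $u^{(0)}=0$. Refresh $i$ whenever (A1) becomes tight. In addition, after round $r$, take each $j\ge0$ with $2^j\mid r$, put

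$$d=u^{(r)}-u^{(r-2^j)},\tag{9}$$

and refresh every $i$ with $|d_i|\ge\eta$.

We check (A2) during the first $R$ rounds. Suppose that $i$ is not refreshed in $(t_0,t)$. This interval consists of at most two pieces, each contained in one round, and a string of complete rounds that end inside $(t_0,t)$. The string splits into at most $2L$ dyadic blocks of the form used in (9). Over each block, $u_i$ changes by less than $\eta$. Hence

$$|u_i(t)-u_i(t_0)|\le\frac2{4q}+2L\eta=\frac1q .$$

So the run is admissible during these rounds. By Lemma 4.3(ii) it cannot complete $R$ rounds, and therefore it reaches time $T$ as an admissible run.

The vector (9) satisfies $\|d\|_2\le2^j/(4q)=2^jL\eta$. Summing over all pairs $(r,j)$,

$$\sum_{(r,j)}\frac{\|d\|_2^2}{\eta^2}\le\sum_{j<L}\frac R{2^j}\,4^jL^2\le2R^2L^2=O(n\log^4n).\tag{10}$$

Together with Lemma 4.3(iii), this shows that there are $O(n\log^4n)$ refreshes.

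*Representation.* By (2), $u(t)=a(t)-U\lambda(t)$, where

$$a(t)=\tfrac12\int_0^t(g-z),\qquad\lambda(t)=\int_0^tVg .$$

The slopes of $a_i$ and $\int g_i$ change only when $i$ is refreshed. We maintain the $m$-vectors $\lambda$, $Vg$ and $U^T(wz)$, and the scalars $\|g\|_w^2$, $\|z\|_w^2$ and $\langle z,g\rangle$. Note that

$$\langle z,Hg\rangle=\langle z,g\rangle-2\,(U^T(wz))^TVg .$$

Thus any entry $u_i$, the value $\|f\|_w^2$, and the effect of a refresh are each computed in $O(m+\log q)$ operations. The deadlines from (A1) are kept in a heap, and $\lambda$ is saved at the end of every round.

*Finding the large entries of (9).* Take a balanced binary tree whose nodes are intervals $B\subseteq\{1,\dots,n\}$ and whose leaves are singletons. Draw $G$ as in (8) with $\ell=O(\log n)$. Let $G_B$ consist of the columns of $G$ in $B$, and $U_B$ of the rows of $U$ in $B$. All products $G_BU_B$ are computed from the leaves upward in $O(\ell nm)$ operations.

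At each node, store the list of affine pieces of $G_Ba_B(t)$. A refresh appends one piece at $O(\log n)$ nodes, at total cost $O(\log^2n)$. Using binary search in these lists, $G_Bd_B$ can be evaluated for any vector (9) in $O(m\log n)$ operations.

Start at the root, and visit the children of $B$ whenever $\|G_Bd_B\|_2^2\ge\eta^2/2$. At a leaf $B=\{i\}$ we have $\|G_Bd_B\|_2^2=d_i^2$, so the test $|d_i|\ge\eta$ is made exactly.

The run defined above does not depend on $G$, and it determines $O(nR)$ vectors $d_B$. For a suitable $\ell=O(\log n)$, a union bound shows that all of them satisfy the inequalities in (8) with probability at least $1/2$. On this event, every search finds exactly the required indices. By induction over the events, the procedure then follows the run.

On the same event, a search expands at most $3\|d\|_2^2/\eta^2$ nodes at each depth. By (10), the searches visit $O(n\log^5n)$ nodes in total, at cost $O(nm\log^6n)$. The refreshes cost $O(n\log^4n\,(m+\log^2n))$, which is within the same bound. We stop the procedure if it exceeds this operation bound. □

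### 5.3. The complexity bound

**Theorem 5.5.** *Suppose that $x=s=e$ is feasible. Let $0<\varepsilon\le1$, $0<\theta<1$ and $0<\gamma\le1$, with $\gamma(1-\theta)\ge n^{-2}$. Then Algorithm 1 stops after*

$$\left\lceil\frac{\log(n/\varepsilon)}{\log(1/(1-\theta))}\right\rceil$$

*iterations with a strictly feasible point satisfying $x^Ts\le2\varepsilon$. After every iteration, $\Psi(v)\le\gamma n$.*

*For fixed $\theta$ and $\gamma$ there are $O(\log(n/\varepsilon))$ iterations. In exact arithmetic, each can be carried out in any of the following ways:*

(i) *deterministically, with one factorization of $M$, $O(\sqrt n)$ solves, $O(n^{3/2}\log n)$ other operations and $O(n)$ additional storage;*

(ii) *deterministically, by forming $M^{-1}$ and $H$ and performing $O(n^2\log n)$ other operations;*

(iii) *by a randomized procedure whose output always lies in $\mathcal N((1-\theta)\mu)$, with $O(nm^{\omega-1}+nm\log^6n)$ expected operations.*

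**Proof.** The starting point lies in $\mathcal N(1)$. Admissible runs exist by Lemma 5.3. By Lemma 5.1, the point after $k$ iterations lies in $\mathcal N((1-\theta)^k)$. This gives the iteration count and the final gap $x^Ts\le(1+\gamma)n\mu\le2\varepsilon$. Lemma 2.1 gives the bound on $\Psi$.

For fixed $\theta$ and $\gamma$, $T$ is constant. Parts (i) and (ii) then follow from Lemmas 5.2 and 5.3.

For (iii), split $A$ into $\lceil n/m\rceil$ blocks of at most $m$ columns. Then $M$, $M^{-1}$, $U$ and $V$ are computed in $O(nm^{\omega-1})$ operations. Apply Lemma 5.4. If it returns a vector, compute the corresponding step in $O(nm)$ operations and test whether the new point lies in $\mathcal N((1-\theta)\mu)$. Repeat with a fresh matrix $G$ until the test succeeds. The expected number of trials is at most two. The first paragraph of this proof uses only membership in the neighborhood, so its conclusions hold for every accepted point. □

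**Corollary 5.6.** *Suppose that $x=s=e$ is feasible and $0<\varepsilon\le1$. For every fixed attainable exponent $\omega\in(2,3]$, a feasible point with $x^Ts\le2\varepsilon$ can be computed deterministically in*

$$O\!\left(n^\omega\,\frac{\log(n/\varepsilon)}{\log n}\right)$$

*exact operations. In particular, $O(1)$ Newton matrices and $O(n^\omega)$ operations suffice when $1/\varepsilon$ is bounded by a polynomial in $n$.*

**Proof.** Take $\gamma=1$ and $1-\theta=n^{-(\omega-2)/2}$. By Theorem 5.5 there are $O(\log(n/\varepsilon)/\log n)$ iterations. In each, forming $M^{-1}$ and $H$ costs $O(n^\omega)$. By Lemma 5.3, the run costs $O(n^{2+(\omega-2)/2}\log n)=O(n^\omega)$. □

**Remark 3.** These bounds concern the direction of Algorithm 1, not the direction $-\nabla\Psi(v)$ of [12]. In version (i), the total number of solves is $O(\sqrt n\log(n/\varepsilon))$, as for small-update methods. The gain over those methods lies in the number of distinct matrices. We make no claim about bit complexity or numerical stability.
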